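# LIMIT LAWS FOR DEFINABLE CONVEX STOCHASTIC PROGRAMS WITHOUT RELATIVELY COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit laws are derived for feasible convex stochastic programs on a compact set, with square-integrable costs, in which every sampled scenario contributes a constraint. The problem data, the scenario density and the expected cost are assumed definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. No constraint qualification, second-order condition or tail expansion is imposed. The optimal value has a limit law of classical, extreme-value or mixed type, according to the behavior of an associated chance-constrained program. If the solution is unique and the cost has there a gradient with nonsingular covariance, the rescaled solutions converge to the solution of a random generalized equation. The scaling can be chosen to give a nonzero limit whenever the error has an exact order of magnitude, and an example shows that it need not have one. The proofs rest on a theorem that parametric integrals of nonnegative definable functions are definable up to arbitrarily small relative error.

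**Keywords:** stochastic programs, induced constraints, generalized equations, extreme values, o-minimal structures.

## 1. Introduction

When the scenarios of a stochastic program restrict the decision as well as price it, the problem takes the form

$$\text{minimize } H(x)=Eh(x,\mathbf s)\ \text{ over all } x\in C\subset\mathbb R^n \text{ with } x\in X(\mathbf s)\text{ a.s.}\tag{1.1}$$

Its optimal value $v^*$ and solution $x^*$ are estimated by the value $v^\nu$ and a solution $x^\nu$ of

$$\text{minimize } \bar h^\nu(x)=\frac1\nu\sum_{i=1}^\nu h(x,\mathbf s_i)\ \text{ over } X^\nu=C\cap X(\mathbf s_1)\cap\dots\cap X(\mathbf s_\nu).\tag{1.2}$$

In the convex case this amounts to the generalized equation

$$0\in\partial\bar h^\nu(x)+N_{X^\nu}(x).\tag{1.3}$$

King and Rockafellar [13] treated such equations when the multifunction is fixed. Under their assumptions, $\sqrt\nu(x^\nu-x^*)$ converges to the image of a normal vector under the inverse of a contingent derivative. In (1.3) the multifunction is random, and it depends on the extremes of the sample rather than on an average. Our aim is to find the limit law of $v^\nu$ and to prove that

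$$a_\nu^{-1}[x^\nu-x^*]\underset{\mathcal D}{\longrightarrow}\mathbf M^{-1}(-\mathbf w)\tag{1.4}$$

for suitable $a_\nu$. Here $\mathbf w$ is normal, and $\mathbf M$ is an independent random monotone operator that takes the place of the contingent derivative.

In stochastic programming, $X(s)$ is the set of decisions for which the second stage is feasible. It can be ignored only if recourse is relatively complete. In statistics, the same form describes boundary regression, uniform-norm regression, and likelihoods whose support depends on the parameter.

The difficulty is the variety of local geometry. The binding scenarios may lie near a corner of the support, a face, a curved piece of boundary or a cusp, and several of these can interact at different scales. We do not choose among these models. We assume instead that the data, the density of $\mathbf s$ and the function $H$ are *definable*, which roughly means expressible by algebraic operations, exponentials, logarithms and analytic functions on compact sets. The requirement on $H$ is automatic when $h$ and the density are semialgebraic.

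For feasible convex problems of this kind, with $C$ compact and square-integrable costs, the optimal value behaves as follows. Let $\delta(\varepsilon)$ be the amount by which $v^*$ drops when the constraint may fail with probability $\varepsilon$. Then $\lambda=\lim\sqrt\nu\,\delta(1/\nu)$ exists in $[0,\infty]$.

- If $\lambda=0$, the classical limit law holds.
- If $0<\lambda<\infty$, then $\sqrt\nu(v^\nu-v^*)$ still converges, but the limit has an extreme-value component.
- If $\lambda=\infty$, the normalization is given by $\delta$. The limit is a power or the logarithm of a gamma variable multiplied by an independent factor.

We obtain (1.4) under the further assumptions that $x^*$ is unique, that $H$ is differentiable at $x^*$, and that $\nabla h(x^*,\mathbf s)$ has nonsingular covariance. The limits are shown to exist and their structure is described, but they are not in general computed in closed form.

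The key step is an integration theorem. When the objective is known, Helly's theorem expresses the law of the sample solution through integrals whose dimension does not grow with $\nu$. Integration does not preserve definability. We show, however, that for nonnegative integrands it does so up to a factor $1+\varepsilon$, uniformly in all parameters. This prevents the probabilities in question from oscillating. Section 2 develops the argument for a known objective, Section 3 adds the sampling of the objective, and Section 4 treats recourse problems and examples. The integration theorem is proved in the Appendix.

For fixed constraints, the limit law of the optimal value is due to Shapiro [21]. Solutions are studied in [13] and, for nonsmooth convex losses, by Brunel [1]. For sampled constraints, Calafiore and Campi [2] and Campi and Garatti [3] bound the probability of violation, and Mohajerin Esfahani, Sutter and Lygeros [17] bound the optimal value. Liu [16] and Chen and Luedtke [4] give feasibility bounds for recourse problems.

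The closest distributional results are those of Pflug [18], Smith [22], Knight [15], Chernozhukov and Hong [5], and Kneip, Simar and Wilson [14]. They start from an assumed local model, such as a prescribed tail for the nearly active constraints together with a uniquely solvable limit problem, or a smooth and strictly curved frontier. Within those models they allow distributions that are not definable, and their limits are more explicit than ours. The contribution here is a theory that needs no such model.

## 2. General Theory

A set is *definable* if it can be obtained by finitely many Boolean operations, products and coordinate projections from the following: semialgebraic sets, the graph of the exponential, and the graphs over $[-1,1]^k$ of functions analytic near that cube. The sets obtained without the exponential are called *subanalytic* (in the global sense). A function or multifunction is definable if its graph is.

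The definable sets form the o-minimal structure $\mathbb R_{\rm an,exp}$ [10], and we use the basic facts about such structures found in [9]. Any set described by a first-order formula in definable objects is definable. Definable sets decompose into finitely many cells. A definable function of one variable is piecewise $C^2$ and monotone, so it has one-sided limits.

In particular, a positive definable function $g$ on $(0,1)$ has an *index*

$$\beta=\lim_{t\downarrow0}\frac{tg'(t)}{g(t)}=\lim_{t\downarrow0}\frac{\log g(t)}{\log t}\in[-\infty,\infty].$$

If $\beta$ is finite, then $g(yt)/g(t)\to y^\beta$ locally uniformly in $y>0$.

**Theorem 2.1.** *(Integration.) Let $f:\mathbb R^m\times\mathbb R^d\to[0,\infty]$ be definable and let $\varepsilon>0$. There is a definable $J:\mathbb R^m\to[0,\infty]$ such that*

$$J(y)\le\int f(y,t)\,dt\le(1+\varepsilon)J(y)\quad\text{for every }y.$$

The proof is in the Appendix. Let $\phi(\nu,p)$ be a bounded function of a positive integer $\nu$ and a parameter $p$ in a definable set. We call $\phi$ *nearly definable* if it is a uniform limit of restrictions of definable functions of real $\nu$ and $p$. The approximants may be taken bounded, which gives the following properties.

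(i) Near definability is preserved by linear combinations, uniform limits, and definable substitutions $p=p(\nu,p')$.

(ii) It is preserved by a pointwise limit as one real parameter decreases to $0$, since each approximant has a definable limit.

(iii) It is preserved by integrating parameters against a definable probability density, by Theorem 2.1.

(iv) A nearly definable function of $\nu$ alone converges as $\nu\to\infty$.

We also need a multiplicative counterpart of (iv).

(v) Let $g>0$ on $(0,1)$. Suppose that for each $\varepsilon>0$ there is a definable $g_\varepsilon$ that lies within a factor $1+\varepsilon$ of $g$ near $0$. Then $g$ is asymptotic at $0$ to a definable function.

Indeed, each $g_\varepsilon/g_1$ has a finite positive limit, so $g/g_1$ has one too.

The following assumptions hold throughout Sections 2 and 3.

**Analytical Assumption.**

A.1 The set $C\subset\mathbb R^n$ is compact, convex and definable. The multifunction $X:\mathbb R^d\rightrightarrows\mathbb R^n$ is definable and has closed convex values.

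**Probabilistic Assumptions.**

P.1 The variables $\mathbf s,\mathbf s_1,\mathbf s_2,\dots$ are independent, with a common definable density on $\mathbb R^d$.

P.2 Some point of $C$ belongs to $X(\mathbf s)$ almost surely.

Since the data may be arbitrary definable functions of $\mathbf s$, P.1 allows them to have atoms or to lie on lower-dimensional sets. After changing $X$ on a definable null set, we may suppose that the point in P.2 belongs to every $X(s)$.

Put

$$V(x)=P\{x\notin X(\mathbf s)\},\qquad X^\infty=\{x\in C\mid V(x)=0\}.$$

By Fatou's lemma $V$ is lower semicontinuous. Moreover,

$$X^\nu\downarrow X^\infty\quad\text{a.s.}\tag{2.1}$$

To see this, note that a countable dense subset of $X^\infty$ lies almost surely in every $X^\nu$. On the other hand, a point with $V(x)>0$ lies in a rational ball that $X(\mathbf s)$ misses with positive probability. Almost surely, each such ball is missed by some $X(\mathbf s_i)$.

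Let $F$ be a continuous convex function on $C$, and let $\hat x^\nu$ be its minimizer of least norm over $X^\nu$. We remove degeneracy by relaxing the constraints at random. Let $\omega_i=(\mathbf s_i,\zeta_i)$, where the $\zeta_i$ are additional independent variables uniform on $(0,1)$. For $\kappa,\eta>0$ and a finite index set $I$, let $\xi_I$ be the unique solution of

$$\text{minimize } F(x)+\kappa|x|^2\ \text{ over } x\in C \text{ with } \operatorname{dist}(x,X(\mathbf s_i))\le\eta\zeta_i,\ i\in I.$$

Write $\xi^\nu=\xi_{\{1,\dots,\nu\}}$, and let $V_\eta(x)$ be the probability that $x$ violates one relaxed constraint. Fatou's lemma gives

$$\liminf_{x'\to x,\ \eta\downarrow0}V_\eta(x')\ge V(x).\tag{2.2}$$

Call $I$ *irreducible* if $\xi_{I'}\ne\xi_I$ for every proper subset $I'$. A *basis* is an irreducible $I\subset\{1,\dots,\nu\}$ such that $\xi_I$ satisfies all $\nu$ relaxed constraints, or equivalently $\xi_I=\xi^\nu$. Let $B_k$ be the event that $\{1,\dots,k\}$ is irreducible.

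The next proposition follows the arguments of [2] and [3]. A perturbation is used in [3] for the same purpose as here.

**Proposition 2.2.** *Almost surely there is exactly one basis $\mathbf I$, and $|\mathbf I|\le n$. For $\nu>n$ and bounded measurable $\psi$,*

$$E\psi(|\mathbf I|,\xi^\nu)=\sum_{k=0}^n\binom\nu k E\Big[1_{B_k}\,\psi(k,\xi^k)\,(1-V_\eta(\xi^k))^{\nu-k}\Big].\tag{2.3}$$

*One has $\xi^\nu\to\hat x^\nu$ when first $\eta\downarrow0$ and then $\kappa\downarrow0$. Furthermore,*

$$EV_\eta(\xi^\nu)\le n/\nu,\qquad EV(\hat x^\nu)\le n/\nu.\tag{2.4}$$

**Proof.** Any minimal $I$ with $\xi_I=\xi^\nu$ is a basis. Given $I$, consider its constraint sets together with the convex set of points of $C$ whose objective value is smaller than that of $\xi_I$. These sets have empty intersection, so by Helly's theorem at most $n+1$ of them do. The last set must be among these, because the constraints have a common point. Hence at most $n$ constraints give the same optimal value, and by uniqueness the same solution. An irreducible set therefore has at most $n$ elements.

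Every constraint of an irreducible $I$ holds with equality at $\xi_I$, since by convexity a slack constraint can be dropped. If $I$ and $I'$ were both bases and $i\in I'\setminus I$, we would have $\eta\zeta_i=\operatorname{dist}(\xi_I,X(\mathbf s_i))$. This has probability zero, as $\zeta_i$ is independent of the right side. The basis is thus unique, and summing over its possible values gives (2.3).

As $\eta\downarrow0$, the compact feasible sets decrease to $X^\nu$. So $\xi^\nu$ tends to the minimizer of $F+\kappa|\cdot|^2$ over $X^\nu$, which in turn tends to $\hat x^\nu$ as $\kappa\downarrow0$.

If constraint $\nu+1$ is violated at $\xi^\nu$, then $\nu+1$ belongs to the basis of the enlarged sample. By symmetry this has probability at most $n/(\nu+1)$, which gives the first bound in (2.4). The second follows from (2.2), the lower semicontinuity of $V$, and Fatou's lemma. □

**Theorem 2.3.** *Let $F(p,x)$ be definable, and continuous and convex in $x\in C$. Let $\hat x^\nu(p)$ be the minimizer of least norm of $F(p,\cdot)$ over $X^\nu$. Then for every bounded definable $\psi$, the function*

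$$(\nu,p)\mapsto E\psi(p,\hat x^\nu(p))$$

*is nearly definable.*

**Proof.** We may suppose $0\le\psi\le1$. We first show that $E\psi(p,\xi^\nu)$ is nearly definable in $(\nu,p,\kappa,\eta)$. For fixed $k$, both $\xi^k$ and $1_{B_k}$ are definable functions of $(p,\kappa,\eta,\omega_1,\dots,\omega_k)$.

Let $0<\varepsilon<1$. Theorem 2.1 provides a definable function $\tilde V_\eta(x)$ with

$$V_\eta\le\tilde V_\eta\le\min\{1,(1+\varepsilon)V_\eta\}.$$

By (2.3), replacing $V_\eta$ by $\tilde V_\eta$ on the right side of that formula lowers it by at most

$$E\left[1-\Big(\frac{1-\tilde V_\eta(\xi^\nu)}{1-V_\eta(\xi^\nu)}\Big)^{\nu}\right]\le P\{V_\eta(\xi^\nu)>\tfrac12\}+2\varepsilon\nu\,EV_\eta(\xi^\nu)\le\frac{2n}\nu+2n\varepsilon.$$

The modified sum consists of $n+1$ integrals of nonnegative functions, each definable in all its variables, including real $\nu>n$. At integer $\nu$ the sum is at most $1$. By Theorem 2.1 it is therefore within $\varepsilon$ of a definable function.

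This gives an approximation with error at most $(4n+1)\varepsilon$ for $\nu>\max\{n,1/\varepsilon\}$. For each of the finitely many smaller $\nu$, apply Theorem 2.1 directly to the expectation.

If $\psi$ is continuous in $x$, the theorem now follows from Proposition 2.2 and two applications of (ii). It extends to the indicator of a definable set with closed fibers $A_p$, by applying (ii) to $\max\{0,1-\operatorname{dist}(x,A_p)/t\}$ as $t\downarrow0$.

The fiber of a cell is locally closed, so it is the difference of the closed sets $\operatorname{cl}A_p$ and $\operatorname{cl}A_p\setminus A_p$. Cell decomposition then covers all definable sets. Finally, a bounded definable function is a uniform limit of definable simple functions. □

**Remark.** Proposition 2.2 and Theorem 2.3 apply jointly to the solutions for finitely many objectives $F_1,\dots,F_l$. One minimizes $\sum_jF_j(x_j)$ over $C^l$ with constraint sets $X(s)^l$, which replaces $n$ by $nl$. We call this the *product problem*.

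**Corollary 2.4.** *For a fixed definable, continuous and convex $F$, the sequence $\nu V(\hat x^\nu)$ converges in distribution. For all definable matrix and vector functions $A(\nu)$ and $b(\nu)$, the sequence $A(\nu)[\hat x^\nu-b(\nu)]$ converges in distribution in $\mathbb R^n\cup\{\infty\}$.*

**Proof.** If $J\le V\le(1+\varepsilon)J$, then $|e^{-t\nu V}-e^{-t\nu J}|\le\varepsilon$ for $t>0$. By Theorems 2.1 and 2.3 and property (iv), the Laplace transforms of $\nu V(\hat x^\nu)$ converge. Tightness follows from (2.4).

For the second claim, identify $\mathbb R^n\cup\{\infty\}$ with a sphere. Polynomials on the sphere are definable and are dense in the continuous functions, so Theorem 2.3 and (iv) apply again. □

For the optimal value we can identify the normalization and the form of the limit. Let $H$ be definable, continuous and convex on $C$. Put $v^*=\min_{X^\infty}H$ and

$$D^\nu=v^*-\min_{X^\nu}H,\qquad \delta(\varepsilon)=v^*-\min\{H(x)\mid x\in C,\ V(x)\le\varepsilon\}.$$

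**Theorem 2.5.** *(Extremal Limits.) The limit $\alpha=\lim_{\varepsilon\downarrow0}\log\delta(\varepsilon)/\log\varepsilon$ exists in $[0,\infty]$, with the convention $\log0=-\infty$. If $\alpha=\infty$, then $\nu^qD^\nu\to0$ in probability for every $q$.*

*If $\alpha<\infty$, then $\delta$ is asymptotic to a definable function, and*

$$\frac{D^\nu}{\delta(1/\nu)}\underset{\mathcal D}{\longrightarrow}\mathbf Y^\alpha\quad(\alpha>0),\qquad\frac{D^\nu-\delta(1/\nu)}{\delta(e/\nu)-\delta(1/\nu)}\underset{\mathcal D}{\longrightarrow}\log\mathbf Y\quad(\alpha=0).\tag{2.5}$$

*Here $\mathbf Y=\Gamma\Theta$, where $\Gamma$ has the gamma distribution with shape $n$ and scale $1$, and $\Theta$ is independent of $\Gamma$ with values in $(0,1]$. In both cases the denominator is $\nu^{-\alpha+o(1)}$.*

**Proof.** For $r>0$ let

$$m(r)=\min\{V(x)\mid x\in C,\ H(x)\le v^*-r\},$$

with $m(r)=1$ if the set is empty. Put $m(r)=0$ for $r\le0$. By compactness and lower semicontinuity, $m(r)>0$ when $r>0$. For $r>0$ and $\varepsilon<1$, we have $\delta(\varepsilon)\ge r$ exactly when $m(r)\le\varepsilon$.

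Take $F=H$. Then $m(D^\nu)\le V(\hat x^\nu)$. Also, a point attaining $m(r)$ belongs to $X^\nu$ with probability $(1-m(r))^\nu$. Hence

$$E\,m(D^\nu)\le n/\nu,\qquad P\{D^\nu\ge r\}\ge(1-m(r))^\nu.\tag{2.6}$$

If $m(0+)>0$, then $\delta$ vanishes near $0$ and $P\{D^\nu=0\}\to1$, so we are done. Suppose then that $m(0+)=0$.

*Existence of $\mathbf Y$.* Replacing $V$ by the approximants of Theorem 2.1 and using (v), we find a definable $\mu$ with $m\sim\mu$ at $0$. Since $\mu$ is positive and tends to $0$, we may take it to be an increasing homeomorphism of $[0,\infty)$.

Put $Y^\nu=\nu\mu(D^\nu)$. By (2.1), $D^\nu\to0$ almost surely, so (2.6) shows that $\{Y^\nu\}$ is tight. By Theorem 2.3, $P\{Y^\nu\ge y\}$ converges for each $y>0$, and by (2.6) its limit is at least $e^{-y}$. Thus $Y^\nu$ converges in distribution to a variable $\mathbf Y$ with values in $(0,\infty)$. So does $\nu m(D^\nu)$.

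*Normalization.* Let $\tilde\delta=\mu^{-1}$. Then

$$D^\nu=\tilde\delta(Y^\nu/\nu),\qquad\delta(\varepsilon)=\tilde\delta((1+o(1))\varepsilon).$$

Consequently $\alpha$ exists and is the index of $\tilde\delta$, and $\delta\sim\tilde\delta$ when $\alpha$ is finite. The assertions for $\alpha=\infty$ and $0<\alpha<\infty$ follow.

If $\alpha=0$, put $\sigma(\varepsilon)=\varepsilon\tilde\delta'(\varepsilon)$. Then $\sigma/\tilde\delta\to0$. The ratio $\sigma'/\tilde\delta'=\varepsilon\sigma'/\sigma$ has a limit, which by l'Hôpital's rule is also $0$. So $\sigma$ has index $0$, and

$$\frac{\tilde\delta(y\varepsilon)-\tilde\delta(\varepsilon)}{\sigma(\varepsilon)}=\int_1^y\frac{\sigma(t\varepsilon)}{\sigma(\varepsilon)}\frac{dt}t\longrightarrow\log y$$

locally uniformly. This gives the second part of (2.5), with denominator asymptotic to $\sigma(1/\nu)$.

*The gamma factor.* Consider the law of $(\xi^k,V_\eta(\xi^k))$ restricted to $B_k$. Take weak limits along subsequences, first as $\eta\downarrow0$ and then as $\kappa\downarrow0$. This gives measures $\beta_k(dx,dz)$ on $C\times[0,1]$, which by (2.2) are carried by $\{z\ge V(x)\}$. By Proposition 2.2, for $\nu>n$,

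$$Q_\nu(k,dx,dz)=\binom\nu k(1-z)^{\nu-k}\beta_k(dx,dz)$$

is a probability measure. Its $x$-marginal is the law of $\hat x^\nu$, and $\int\nu z\,dQ_\nu\le n$.

Let $\theta=m(v^*-H(x))/z\in[0,1]$, with $0/0=0$. This function does not depend on $\nu$. Under $Q_\nu$ the product $\nu z\theta$ has the law of $\nu m(D^\nu)$. If $\nu'/\nu\to t>1$, then $dQ_{\nu'}/dQ_\nu-t^ke^{-(t-1)\nu z}$ tends uniformly to $0$. Hence, for bounded continuous $\chi$,

$$\int\chi(k,\theta)\,dQ_{\nu'}-\int\chi(k,\theta)\,t^ke^{-(t-1)\nu z}\,dQ_\nu\longrightarrow0.\tag{2.7}$$

Set $\nu=\lfloor e^\tau\rfloor$, and average the laws of $(k,\nu z,\theta)$ over $\tau\in[T,2T]$. The averages are tight. Let $(K,G,\Theta_0)$ have a subsequential limit law as $T\to\infty$. Then $G\Theta_0$ is distributed as $\mathbf Y$.

Shifting $\tau$ by $\log t$ changes the averages by $O(1/T)$. So (2.7) yields

$$E[e^{-(t-1)G}\mid K,\Theta_0]=t^{-K},\qquad t>1.$$

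Given $(K,\Theta_0)$, the variable $G$ is therefore gamma with shape $K$. We may write $G=\Gamma_K$, where $\Gamma_0=0,\Gamma_1,\dots,\Gamma_n$ are the partial sums of independent unit exponentials, independent of $(K,\Theta_0)$. The vector of ratios $\Gamma_k/\Gamma_n$ is independent of $\Gamma_n$. Take $\Gamma=\Gamma_n$ and $\Theta=\Theta_0\Gamma_K/\Gamma_n$. Since $\mathbf Y>0$, also $\Theta>0$. □

The last result of this section separates the extremes of the sample from its averages.

**Proposition 2.6.** *(Asymptotic Independence.) Let $w^\nu=\nu^{-1/2}\sum_{i\le\nu}g(\mathbf s_i)$, where $Eg(\mathbf s)=0$ and $E|g(\mathbf s)|^2<\infty$. For every bounded Lipschitz $\chi$,*

$$E[\psi(\hat x^\nu)\chi(w^\nu)]-E\psi(\hat x^\nu)\,E\chi(w^\nu)\longrightarrow0,$$

*uniformly over continuous convex objectives $F$ and continuous $\psi$ with $|\psi|\le1$.*

**Proof.** Given the basis $\mathbf I$ and $(\omega_i)_{i\in\mathbf I}$, the remaining $\omega_i$ are independent. Each has its original law conditioned on being satisfied at $\xi^\nu$.

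The sample can thus be generated as follows. Draw $\mathbf I$ and $(\omega_i)_{i\in\mathbf I}$ from their joint law, and draw an independent ordinary sample $\omega_1',\dots,\omega_\nu'$. For $i\notin\mathbf I$, keep $\omega_i'$ if it is satisfied at $\xi^\nu$. Otherwise replace it by a draw from the conditioned law.

The primed sample is independent of $\xi^\nu$. By (2.4), the number $N$ of positions at which the two samples differ has $EN\le2n$. The two normalized sums differ by at most

$$N\nu^{-1/2}\big(\max_i|g(\mathbf s_i)|+\max_i|g(\mathbf s_i')|\big).$$

By square integrability this tends to $0$ in probability, uniformly in $F$, $\kappa$ and $\eta$. The claim therefore holds uniformly for $\xi^\nu$. Now let $\eta\downarrow0$ and then $\kappa\downarrow0$. □

## 3. Asymptotics for Programs with a Sampled Objective

We return to (1.2), in which one sample determines both the objective and the constraints.

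**Analytical Assumptions for the Objective.**

S.1 The function $h$ is definable and finite on $U\times\mathbb R^d$, where $U\supset C$ is open and convex. It is convex in $x$, and $Eh(x,\mathbf s)^2<\infty$ for each $x\in U$.

S.2 The expectation $H$ is definable.

Assumption S.2 follows from S.1 when $h$ and the density are subanalytic. In that case $H$ is a finite sum of products of subanalytic functions and their logarithms [6, 7].

By convexity, the Lipschitz constant of $h(\cdot,s)$ near $C$ is bounded by a multiple of the sum of finitely many values $|h(x_j,s)|$. It is therefore square integrable. By Theorem A3 of [13], $G^\nu=\sqrt\nu(\bar h^\nu-H)$ converges in distribution, in the continuous functions on $C$, to a Gaussian process $\mathbf G$.

Let $X^*$ be the solution set of (1.1). From (2.1) and compactness we have the following consistency property for random points $y^\nu$:

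$$y^\nu\in X^\nu,\quad H(y^\nu)\le v^*+o_P(1)\quad\Longrightarrow\quad\operatorname{dist}(y^\nu,X^*)=o_P(1).\tag{3.1}$$

**Theorem 3.1.** *(Optimal Values.) Assume A.1, P.1–2 and S.1–2, and let $\delta$ and $\mathbf Y$ be as in Theorem 2.5. Then $\lambda=\lim\sqrt\nu\,\delta(1/\nu)$ exists in $[0,\infty]$.*

*(a) If $\lambda=\infty$, then (2.5) holds with $v^*-v^\nu$ in place of $D^\nu$.*

*(b) If $0<\lambda<\infty$, then $\sqrt\nu(v^\nu-v^*)$ converges in distribution. When $X^*=\{x^*\}$, the limit is $\mathbf G(x^*)-\lambda\sqrt{\mathbf Y}$, with the two terms independent.*

*(c) If $\lambda=0$, then $\sqrt\nu(v^\nu-v^*)$ converges in distribution to $\min_{X^*}\mathbf G$.*

*The limit is constant only if $\lambda=0$ and $\operatorname{var}h(x,\mathbf s)=0$ for all $x\in X^*$.*

**Proof.** If $\alpha=\infty$, then $\lambda=0$. Otherwise $\delta$ is asymptotic to a definable function, so again $\lambda$ exists. We have $|v^*-v^\nu-D^\nu|\le\nu^{-1/2}\|G^\nu\|$. When $\lambda=\infty$, this is negligible relative to the denominator in (2.5), which proves (a).

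Let $\lambda<\infty$. Since $H$ is constant on the convex set $X^*$, the nonnegative midpoint convexity gaps of $h(\cdot,\mathbf s)$ have mean zero there. Hence $h(\cdot,\mathbf s)$ is almost surely affine on $X^*$.

Choose an affine basis $x_0,\dots,x_k\in X^*$ of the affine hull of $X^*$. Choose affine functions $\ell_j$ on $\mathbb R^n$ that extend the barycentric coordinates, taking $\ell_0\equiv1$ if $k=0$. Put $L_w=\sum_jw_j\ell_j$ and $w^\nu=(G^\nu(x_j))_j$, and define

$$\phi^\nu(w)=\min_{x\in X^\nu}\{\sqrt\nu\,[H(x)-v^*]+L_w(x)\}.$$

The sequence of continuous functions $G^\nu-L_{w^\nu}$ is tight and vanishes on $X^*$. By (3.1) it is $o_P(1)$ at the minimizers defining $v^\nu$ and $\phi^\nu(w^\nu)$. Therefore

$$\sqrt\nu(v^\nu-v^*)=\phi^\nu(w^\nu)+o_P(1).$$

The functions $\phi^\nu$ have a common Lipschitz constant. By Theorem 2.5, $\phi^\nu(0)=-\sqrt\nu D^\nu$ converges in distribution to $-\lambda\sqrt{\mathbf Y}$, read as $0$ when $\lambda=0$. By Theorem 2.3 for the product problem, the finite-dimensional distributions of $\phi^\nu$ converge. So $\phi^\nu$ converges in distribution to a random function $\phi$, in the topology of uniform convergence on compact sets.

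Proposition 2.6, also for the product problem, shows that $(\phi^\nu,w^\nu)$ converges to $(\phi,\mathbf w)$ with $\mathbf w$ normal and independent of $\phi$. Thus $\sqrt\nu(v^\nu-v^*)$ converges in distribution to $\phi(\mathbf w)$.

If $k=0$, then $\phi(w)=\phi(0)+w$, which gives the formula in (b). If $\lambda=0$, then for a minimizer $y^\nu$ in the definition of $\phi^\nu(w)$,

$$-\sqrt\nu D^\nu+L_w(y^\nu)\le\phi^\nu(w)\le\min_{X^*}L_w.$$

By (3.1), $\phi(w)=\min_{X^*}L_w$, and (c) follows.

The limits in (a) have densities. Suppose $\phi(\mathbf w)$ is constant. By independence and continuity, $\phi$ almost surely equals that constant throughout the support of $\mathbf w$, which is a subspace. Evaluating at $0$ gives $\lambda=0$ and shows that the constant is $0$. Evaluating at $\pm\mathbf w$ then shows that $\mathbf G$ vanishes on $X^*$. □

Now suppose $X^*=\{x^*\}$. For a positive sequence $a_\nu$, define the random maximal monotone operators

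$$\mathbf M^\nu(u)=\sqrt\nu\,[\partial H+N_{X^\nu}](x^*+a_\nu u).$$

When the constraints are fixed and $a_\nu=\nu^{-1/2}$, these are the difference quotients that define the contingent derivative in [13].

A scale that accounts for both sources of error is $\rho(1/\nu)$, where

$$\rho(\varepsilon)=\max\Big\{\sqrt\varepsilon,\ \sup\{|x-x^*| : x\in C,\ V(x)\le\varepsilon,\ H(x)\le v^*+\sqrt\varepsilon\,|x-x^*|\}\Big\}.$$

By uniqueness and lower semicontinuity, $\rho(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

The actual error may be of smaller order. Call $a_\nu$ an *exact rate* if $a_\nu^{-1}[x^\nu-x^*]$ is tight and has no subsequence tending to $0$ in probability. An exact rate is plainly necessary for a finite nonzero limit.

**Theorem 3.2.** *(Asymptotic Distributions of Solutions.) Assume A.1, P.1–2 and S.1–2. Suppose that $X^*=\{x^*\}$, that $H$ is differentiable at $x^*$, and that $\Sigma=\operatorname{cov}\nabla h(x^*,\mathbf s)$ is nonsingular. Let $x^\nu$ be any measurable solutions of (1.2).*

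*(a) Let $a_\nu$ be a positive definable function of $\nu$. Then $\operatorname{gph}\mathbf M^\nu$ converges in distribution, as a random closed set, to the graph of an operator $\mathbf M$ that is either maximal monotone or empty. If $\mathbf w\sim N(0,\Sigma)$ is independent of $\mathbf M$, then $\mathbf M^{-1}(-\mathbf w)$ almost surely has at most one element. Moreover, (1.4) holds in $\mathbb R^n\cup\{\infty\}$, with the empty set read as $\infty$.*

*(b) The sequence $\rho(1/\nu)$ is asymptotic to a definable one, and $[x^\nu-x^*]/\rho(1/\nu)$ converges in distribution in $\mathbb R^n$.*

*(c) If an exact rate exists, then there is a definable rate of the same order for which the limit in (1.4) is finite and not almost surely zero.*

**Proof.** Put $u^\nu=a_\nu^{-1}[x^\nu-x^*]$. In Steps 1–3, $a_\nu$ is an arbitrary positive sequence.

*Step 1: the objective contributes a linear perturbation.* Directional derivatives satisfy $H'(x;u)=Eh'(x,\mathbf s;u)$. The nonnegative quantity $h'(x^*,\mathbf s;u)+h'(x^*,\mathbf s;-u)$ thus has mean zero. So $h(\cdot,\mathbf s)$ is almost surely differentiable at $x^*$, and $\Sigma$ is well defined. Put $w^\nu=\sqrt\nu[\nabla\bar h^\nu(x^*)-\nabla H(x^*)]$.

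For small $r$, consider the functions

$$s\mapsto h'(x,s;u)-h'(x^*,s;u),\qquad|x-x^*|\le r,\quad|u|=1.$$

They belong to one definable family, so their subgraphs form a Vapnik–Chervonenkis class with index bounded independently of $r$ ([9], Chapter 5). Definability also makes the relevant suprema measurable.

Their envelope $b_r$ is dominated by a square-integrable function. It tends to $0$ almost surely as $r\downarrow0$, by upper semicontinuity of the subdifferential. By Theorems 2.6.7 and 2.14.1 of [23], the expected supremum of the empirical process over this class is at most a constant times $\|b_r\|_{L^2}$.

Directional derivatives are the support functions of subdifferentials, and $x^\nu\to x^*$ in probability by (3.1). With $B$ the unit ball, it follows that

$$\sqrt\nu\,\partial\bar h^\nu(x^\nu)\subset\sqrt\nu\,\partial H(x^\nu)+w^\nu+o_P(1)B.$$

Together with (1.3), this gives

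$$\operatorname{dist}(-w^\nu,\mathbf M^\nu(u^\nu))=o_P(1).\tag{3.2}$$

*Step 2: a deterministic stability property.* By Minty's parametrization ([19], Chapter 12), maximal monotone operators $M$ correspond to firmly nonexpansive maps $R=(I+M)^{-1}$ on $\mathbb R^n$, with

$$\operatorname{gph}M=\{(R(z),z-R(z))\mid z\in\mathbb R^n\}.$$

Adjoin the constant map $\infty$ to represent the empty graph. Under pointwise convergence, the resulting space $\mathcal R$ is compact and metrizable by the Arzelà–Ascoli theorem. Convergence in $\mathcal R$ implies set convergence of the graphs.

Suppose that $M_j\to M$ in this sense, that $y_j\in M_j(u_j)$, and that $y_j\to y$. Every finite cluster point of $u_j$ lies in $M^{-1}(y)$. Thus $u_j\to\infty$ if that set is empty.

If instead $M^{-1}(y)=\{u\}$, we claim $u_j\to u$. Otherwise, along a subsequence, $|u_j|\to\infty$ and $u_j/|u_j|\to d$. Approximate any point $(u',y')$ of $\operatorname{gph}M$ by points of $\operatorname{gph}M_j$. Monotonicity then gives $\langle d,y-y'\rangle\ge0$. Hence $\langle u+d-u',y-y'\rangle\ge0$ throughout $\operatorname{gph}M$. Maximality gives $u+d\in M^{-1}(y)$, a contradiction.

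*Step 3: subsequential limits.* Let $R^\nu=(I+\mathbf M^\nu)^{-1}$. The point $x^*+a_\nu R^\nu(z)$ is the unique minimizer over $X^\nu$ of the nonrandom objective

$$\sqrt\nu\,H(x)+\frac{1}{2a_\nu}|x-x^*-a_\nu z|^2.\tag{3.3}$$

Take any subsequence along which $R^\nu$ converges in distribution in $\mathcal R$, and let $\mathbf M$ be the limit operator. Continuous functions of finitely many evaluations are dense in the continuous functions on $\mathcal R$. Proposition 2.6 for the product problem therefore shows that $(\mathbf M^\nu,w^\nu)$ converges along the subsequence to $(\mathbf M,\mathbf w)$, with independent components.

A monotone operator on $\mathbb R^n$ has more than one value only on a Lebesgue null set [24]. Since $\mathbf w$ has a density, $\mathbf M^{-1}(-\mathbf w)$ almost surely has at most one element.

Apply the Skorokhod representation to any further subsequence on which $R^\nu$, $w^\nu$, $u^\nu$ and the distance in (3.2) converge jointly. Step 2 identifies the limit of $u^\nu$ as $\mathbf M^{-1}(-\mathbf w)$. So (1.4) holds along the chosen subsequence.

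*Step 4: proof of (a).* If $a_\nu$ is definable, then (3.3) is a definable family of objectives. Theorem 2.3 for the product problem shows that all finite-dimensional distributions of $R^\nu$ converge, as in Corollary 2.4. Thus the whole sequence converges in distribution in $\mathcal R$, and Step 3 applies to it.

*Step 5: proof of (b).* Given $\theta>0$, define $\rho_\theta$ like $\rho$, but with $V$ replaced by a definable $J$ satisfying $J\le V\le(1+\theta)J$. Then

$$\rho_\theta(\varepsilon/(1+\theta))\le\rho(\varepsilon)\le\rho_\theta(\varepsilon).$$

The function $\rho_\theta$ is definable, nondecreasing and at least $\sqrt\varepsilon$, so its index lies in $[0,\frac12]$. By (v), $\rho$ is asymptotic to a definable function, whose index also lies in $[0,\frac12]$. Choose a definable $a_\nu\sim\rho(1/\nu)$.

Fix $y$ and $K\ge\max\{1,|y|^2\}$. Let $x$ be the minimizer of least norm of $H-\nu^{-1/2}\langle y,\cdot\rangle$ over $X^\nu$. Comparison with $x^*$ gives $H(x)\le v^*+\sqrt{K/\nu}\,|x-x^*|$. By (2.4), $V(x)\le K/\nu$ with probability at least $1-n/K$. In that event, for large $\nu$,

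$$|x-x^*|\le\rho(K/\nu)\le2\sqrt K\,a_\nu.$$

So $\operatorname{gph}\mathbf M^\nu$ meets the compact set $2\sqrt K B\times\{y\}$ with probability at least $1-n/K$. Meeting a compact set is a closed condition, so the same holds for $\mathbf M$. Letting $K\to\infty$, we find that $\mathbf M^{-1}(y)\ne\emptyset$ almost surely for each $y$. By independence, $\mathbf M^{-1}(-\mathbf w)\ne\emptyset$ almost surely.

*Step 6: proof of (c).* Let $\tilde x^\nu$ be the minimizer of least norm of $H+\nu^{-1/2}\langle\mathbf w,\cdot\rangle$ over $X^\nu$, where $\mathbf w\sim N(0,\Sigma)$ is independent of the sample. Steps 2 and 3 apply to $\tilde x^\nu$ as well. Under any scaling it therefore has the same subsequential limits as $x^\nu$.

In particular, an exact rate $a_\nu$ for $x^\nu$ is exact for $\tilde x^\nu$. Write $\pi(\nu,r)=P\{|\tilde x^\nu-x^*|>r\}$. There are constants $c,K>0$ such that, for all large $\nu$,

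$$\pi(\nu,ca_\nu)>c,\qquad\pi(\nu,Ka_\nu)<c/4.$$

By Theorem 2.3 and (iii), $\pi$ is nearly definable. Choose a definable $J$ within $c/4$ of it, and put

$$a(\nu)=\sup\{r>0\mid J(\nu,r)>c/2\}.$$

This function is definable, and $ca_\nu\le a(\nu)\le Ka_\nu$ for all large $\nu$. It is thus an exact rate, and (a) applies to it. □

**Remark 3.3.** Nonsingularity of $\Sigma$ served only to make $\mathbf M^{-1}(-\mathbf w)$ at most a singleton. This also holds when $H$ is strongly convex on $C$ and $\liminf\sqrt\nu\,a_\nu>0$, since the $\mathbf M^\nu$ are then uniformly strongly monotone. For strongly convex $H$, part (b) therefore holds with any $\Sigma$, as does part (a) for such rates.

## 4. Recourse Problems and Examples

Consider the two-stage linear program with first-stage cost $c^Tx$, a compact polyhedral set $C$, and second-stage cost

$$Q(x,s)=\min\{q(s)^Ty\mid Wy=r(s)-T(s)x,\ y\ge0\}.\tag{4.1}$$

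We take $W$ to have full row rank, and the dual set $\{\pi\mid W^T\pi\le q(s)\}$ to be nonempty for each $s$. The value $Q=+\infty$ is allowed.

**Corollary 4.1.** *Suppose that $\mathbf s$ has a subanalytic density, that $q$, $r$ and $T$ are bounded subanalytic functions, and that the two-stage program is feasible. Then its sampled optimal values obey Theorem 3.1. Its sampled solutions obey Theorem 3.2 if the uniqueness, differentiability and covariance hypotheses of that theorem hold for the function $h$ in (4.2).*

**Proof.** Let $X(s)$ be the set of $x$ for which (4.1) is feasible, and put

$$h(x,s)=c^Tx+\max_\pi\ \pi^T(r(s)-T(s)x),\tag{4.2}$$

where $\pi$ runs over the vertices of the dual set. This function is finite, subanalytic, convex in $x$, and bounded in $s$ for each $x$. By duality it equals $c^Tx+Q(x,s)$ on $X(s)$. So A.1, P.1–2 and S.1 hold, and S.2 follows from [6, 7]. □

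The corollary covers finite distributions, uniform and truncated normal distributions on bounded semialgebraic sets, beta distributions with rational parameters, and finite products and mixtures of these.

The first example shows that all three cases of Theorem 3.1 occur in a simple tracking problem.

**Example 4.2.** Let $\mathbf s$ be uniform on the unit ball $B\subset\mathbb R^n$, with $n\ge2$, and let $e_1$ be a unit vector. Take

$$C=2B,\qquad h(x,s)=\tfrac12|x-2e_1-s|^2,\qquad X(s)=\{x\mid s^Tx\le1\}.$$

Then $X^\infty=B$ and $x^*=e_1$. As $|x|\downarrow1$, $V(x)$ is asymptotic to a multiple of $(|x|-1)^{(n+1)/2}$. Thus $\alpha=2/(n+1)$. The optimal value is asymptotically normal for $n=2$, has the mixed limit for $n=3$, and has an extreme-value limit for $n\ge4$.

The identity $H(x)-v^*=|x-e_1|^2-\frac12(|x|^2-1)$ shows that $\rho(1/\nu)$ is asymptotic to a multiple of $b=\nu^{-1/(n+1)}$. By Theorem 3.2, $[x^\nu-x^*]/b$ converges in distribution.

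This limit is not zero. The set of $s$ with $|s|>1-b^2$ and angle to $e_1$ between $b$ and $2b$ has probability of order $1/\nu$. For such $s$, the projection of $2e_1$ on $X(s)$ has norm $1+O(b^2)$, so its violation probability is $O(1/\nu)$. Its distance from $e_1$ is at least $b/2$. With probability bounded away from zero, exactly one sample point lies in this set and its projection satisfies all the other constraints. That projection then minimizes $H$ over $X^\nu$. Sampling the objective moves it by only $O_P(\nu^{-1/2})=o_P(b)$.

The next example shows that the hypothesis in Theorem 3.2(c) cannot be dropped, even for a linear program with a semialgebraic density.

**Example 4.3.** Let $(t,m)$ have density $32t^3/m$ on $0<\sqrt t<m<1$, and let $\gamma$ be independent of it and uniform on $[-1,1]^2$. Take $C=[-1,1]^2$, the cost $h=x_2+\gamma^Tx$, and the constraint

$$x_2\ge t\,|x_1-tm/2|-t^2.$$

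The unique solution is $x^*=0$, and all the hypotheses of Theorem 3.2 hold. The density of $t$ is $16t^3\log(1/t)$. We can write $m=t^Z$, where $Z$ is uniform on $(0,\frac12)$ and independent of $t$.

Order the sample so that $t_1<t_2<\cdots$. Then $t_1=\nu^{-1/4+o_P(1)}$, while the sample mean of $\gamma$ is $O_P(\nu^{-1/2})$. With probability tending to one, the unique minimizer under the first constraint alone is therefore its vertex $(t_1m_1/2,-t_1^2)$. This vertex satisfies constraint $i$ if

$$t_i^2\big(1-\tfrac12\max\{m_1,m_i\}\big)\ge t_1^2.$$

The inequality holds whenever $t_i\ge2t_1$. The distribution function of $t$ is regularly varying at $0$ with index $4$. Hence the number of other indices is bounded in probability, and $t_2/t_1$ is bounded away from $1$ in probability. The $m_i$ for those indices tend to $0$ in probability. So the vertex is $x^\nu$ with probability tending to one, and

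$$-\frac{\log|x^\nu-x^*|}{\log\nu}\underset{\mathcal D}{\longrightarrow}\frac{1+Z}4.$$

The exponent of the error is thus uniformly distributed on $(\frac14,\frac38)$. Any scaling that makes the error tight sends it to zero, so there is no exact rate.

Some restriction on the distribution is also necessary. Minimize $x\in[-1,1]$ subject to $x\ge\mathbf s$, where $P\{\mathbf s>-r\}=r(1+\frac12\sin\log r)$ for $0<r\le1$. The density is analytic on $(-1,0)$ and bounded between positive constants, and $1/\nu$ is an exact rate. But the tail is neither regularly nor rapidly varying. By Gnedenko's theorem [11], no affine normalization gives a nondegenerate limit.

## Appendix

We prove Theorem 2.1. For subanalytic integrands, exact results are given in [6, 7]. Definable approximations of bounded volumes with small *absolute* error are studied by Karpinski and Macintyre [12]. Absolute error does not suffice in (2.3), where probabilities of order $1/\nu$ matter. The argument below adapts Rosenlicht's asymptotic integration in Hardy fields [20] to germs at an arbitrary cut, and obtains uniformity from the compactness theorem of first-order logic.

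In an ordered field containing $\mathbb R$, write $a\preceq b$ if $|a|\le c|b|$ for some real $c$. Write $a\prec b$ if this holds for every real $c>0$, and $a\asymp b$ if $a\preceq b\preceq a$. We use two published results.

F.1 ([10], Corollary 4.7.) For each definable function there are finitely many *terms*, that is, compositions of subanalytic functions, $\exp$ and $\log$, such that at every point the function agrees with one of them. Here $\log$ is set to $0$ at nonpositive arguments.

F.2 (The valuation inequality; [10], Section 3, and [8], Section 5.) Let $\mathbb K_0\subset\mathbb K$ be elementary extensions of the real field with its subanalytic structure. Suppose $\mathbb K$ is generated over $\mathbb K_0$ by $r$ elements under subanalytic functions. Then any nonzero $a_0,\dots,a_r\in\mathbb K$ satisfy $\prod_ia_i^{k_i}\asymp c$ for some nonzero $c\in\mathbb K_0$ and some integers $k_i$, not all zero.

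**Proposition A1.** *Let $f:\mathbb R^m\times\mathbb R\to[0,\infty)$ be definable and let $\varepsilon>0$. There are finitely many definable functions $G_i$ with the following property. For every $y$ and all but finitely many $t$, some $G_i(y,\cdot)$ is differentiable at $t$ and*

$$|\partial_tG_i(y,t)-f(y,t)|\le\varepsilon f(y,t).\tag{A1}$$

**Proof.** Suppose not. Consider the following conditions on $(y,t)$: that (A1) fails for $G$, one condition for each definable $G$; and that $t\ne b(y)$, one for each definable $b$. Any finitely many of them have a real solution. By compactness they have a common solution $(y,t)$ in an elementary extension of $\mathbb R_{\rm an,exp}$.

Let $\mathbb K_0$ be the set of all values $b(y)$, and $\mathbb L$ the set of all values $G(y,t)$. By definable choice both are elementary substructures containing $\mathbb R$, and $t\notin\mathbb K_0$.

By o-minimality, a condition with parameters in $\mathbb K_0$ that holds at $t$ holds on an open interval around $t$ with endpoints in $\mathbb K_0\cup\{\pm\infty\}$. Every such interval contains points of $\mathbb K_0$. In particular,

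$$G(y,t)'=\partial_tG(y,t)$$

is a well-defined derivation of $\mathbb L$ that vanishes on $\mathbb K_0$.

Write $f$ for $f(y,t)$. It is positive, since otherwise $G=0$ would satisfy (A1). We reach a contradiction by finding $G\in\mathbb L$ with $G'-f\prec f$.

For $a\ne0$ put $a^\dagger=a'/a$. Call $a$ *new* if there is no $c\in\mathbb K_0$ with $a\asymp c$. A new element has $a^\dagger\ne0$, since an element with zero derivative is constant on an interval and so lies in $\mathbb K_0$. If $a\ne0$ is not new, then $a-c\prec a$ for some $c\in\mathbb K_0$, because every bounded element is infinitely close to a real number.

We first claim that

$$u\preceq1\ \text{ and }\ a\text{ new}\quad\Longrightarrow\quad u'\prec a^\dagger.\tag{A2}$$

If not, there is a real $c$ such that $|u|\le c$ and $|a^\dagger|\le c|u'|$. These inequalities hold on an interval as above. We may also suppose that on this interval $u$ and $a$ are $C^1$, $u$ is monotone and $a$ does not vanish. Then $\log|a|$ varies by at most $2c^2$ on the interval. Comparing $t$ with a point of $\mathbb K_0$ in the interval shows that $a$ is not new. This proves (A2).

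By F.1, $f$ is the value of a term. Let $z_1,\dots,z_r$ be the values of its subterms, and let $\mathbb K\subset\mathbb L$ be the field they generate over $\mathbb K_0$ under subanalytic functions.

The field $\mathbb K$ is closed under the derivation. To see this, decompose the domain of a subanalytic function $\varphi$ into cells, on each of which $\varphi$ is the restriction of a subanalytic $C^1$ function defined on an open set. Given arguments in $\mathbb K$ stay in one cell on an interval around $t$. By the chain rule, the derivative of the value of $\varphi$ is then a combination of the derivatives of the arguments, with coefficients in $\mathbb K$. Together with $(e^z)'=e^zz'$ and $(\log z)'=z'/z$, this gives $z_i'\in\mathbb K$ by induction on subterms. The same chain rule then covers all of $\mathbb K$.

Next, there are no new $a_0,\dots,a_r\in\mathbb K$ with $a_0^\dagger\prec\dots\prec a_r^\dagger$. For otherwise F.2 gives $u=c^{-1}\prod_ia_i^{k_i}\asymp1$. If $j$ is the largest index with $k_j\ne0$, then

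$$u'\asymp u^\dagger=\sum_ik_ia_i^\dagger\asymp a_j^\dagger,$$

contrary to (A2).

We can now construct $G$. If $f$ is not new, take $G=ct$, where $c\in\mathbb K_0$ and $f-c\prec f$.

Otherwise $\mathbb K$ contains new elements. By the bound on chains just proved, there is a new $b\in\mathbb K$ with $b^\dagger\preceq a^\dagger$ for every new $a\in\mathbb K$. Put $a=f/b^\dagger\in\mathbb K$. If $a$ is not new, take $G=c\log|b|$, where $c\in\mathbb K_0$ and $a-c\prec a$.

If $a$ is new, then $u=b^\dagger/a^\dagger\preceq1$. Take $G=au$. Then

$$G'=ab^\dagger+au'=f\,(1+u'/b^\dagger),$$

and $u'\prec b^\dagger$ by (A2). In every case $G'-f\prec f$, which is the required contradiction. □

**Proof of Theorem 2.1.** First let $d=1$. The set of $y$ for which $f(y,\cdot)$ is infinite on an interval is definable, and there we put $J=\infty$. For other $y$, the function $f(y,\cdot)$ is infinite at only finitely many points, where we may replace it by $0$.

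Apply Proposition A1 with a small $\varepsilon'$ in place of $\varepsilon$. Decompose $\mathbb R^{m+1}$ into cells compatible with the sets on which the various $G_i$ satisfy (A1). On a cell whose fibers are intervals $(a(y),b(y))$, a single $G_i$ satisfies (A1) throughout. The definable quantity

$$G_i(y,b(y)-)-G_i(y,a(y)+)\in[0,\infty]$$

then lies between $1-\varepsilon'$ and $1+\varepsilon'$ times the integral of $f$ over the fiber. The other cells do not contribute to the integral. Summing over cells and dividing by $1+\varepsilon'$ gives the result, provided $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$.

For general $d$, use Tonelli's theorem and integrate one variable at a time, replacing each integral by its definable approximant. The integrands are nonnegative, so the error factors multiply. Choosing each to be at most $(1+\varepsilon)^{1/d}$ completes the proof. □
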